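\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}

\title{Subexponential Distributions Are Not Certifiable:\\ Limits of Universal Testable Learning}
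\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-degree sandwiching polynomials exist under weak conditions on a distribution: light tails, and little mass near decision boundaries. The tester-learners built from them, however, compare the data with one target distribution fixed in advance. We ask whether the conditions themselves can be verified efficiently, and show that for subexponential tails they cannot.

Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm that accepts all isotropic, subexponential, anticoncentrated distributions can certify any constant bound on fourth moments, or any nontrivial anticoncentration. Unconditionally, for each fixed degree there are \emph{strictly} subexponential distributions whose fourth moments have no dimension-free sum-of-squares certificate of that degree. Thus the theorem of Diakonikolas, Hopkins, Pensia and Tiegel that subgaussian distributions are certifiably subgaussian has no subexponential analogue. We deduce superpolynomial lower bounds for universal tester-learners of halfspaces that are either proper or sound under small measurement errors.

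The proof multiplies together hard instances of the best separable state problem. Their sizes are so different that they inflate disjoint ranges of moments, which lets the gap grow while the tails stay exponential.
\end{abstract}

\section{Introduction}

A tester-learner \cite{RV23} may reject its input, but when it accepts, its hypothesis must be nearly optimal whatever the data distribution was. The standard construction \cite{GKK23} starts from polynomials $p_{\rm down}\le f\le p_{\rm up}$ whose gap has small expectation under a target distribution $\D^*$. It checks that the low-degree moments of the data agree with those of $\D^*$, which proves that the gap is small on the data for all concepts $f$ at once.

Klivans, Stavropoulos and Vasilyan \cite{KSV26} showed that such polynomials require very little of $\D^*$. For functions of a few halfspaces, it is enough that every one-dimensional marginal be anticoncentrated and have tails $\exp(-\Omega(r^{1+\gamma}))$ for some $\gamma>0$. Yet the resulting tester must be told the moments of $\D^*$, and it rejects other distributions that satisfy the same hypotheses. One would prefer a \emph{universal} tester \cite{GKSV23} that accepts them all. The natural way to get one is to certify tail bounds and anticoncentration directly from the data.

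There were good reasons to expect this to be possible. Moment bounds have sum-of-squares (SoS) certificates under a Poincar\'e inequality \cite{KSS18}, a condition that allows exponential tails. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT25} then proved that subgaussian tails alone imply such certificates, with no further structure. Their work left open whether subexponential tails do as well.

We show that they do not. The obstruction applies to every efficient algorithm, rules out every constant factor, and extends to anticoncentration.

\subsection{Our Results}

We compare the following two kinds of distributions.

\begin{definition}[Regular and Degenerate Distributions]\label{def:regular}
Let $\D$ be a symmetric distribution on $\R^d$ with identity covariance, and let $x\sim\D$. For $\gamma\in[0,1]$, call $\D$ \emph{$\gamma$-regular} if for all unit vectors $v$, all $t\in\R$ and all $r\ge0$,
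\[
\pr[|v\cdot x|\ge r]\le 3\exp\bigl(-(r/7)^{1+\gamma}\bigr)
\qquad\text{and}\qquad
\pr[|v\cdot x-t|\le r]\le r .
\]
\emph{Regular} means $0$-regular. Call $\D$ \emph{$\eta$-degenerate} if $\E|u\cdot x|\le\eta$ for some unit vector $u$.
\end{definition}

Every $\gamma$-regular distribution is regular, and for $\gamma>0$ it is strictly subexponential and anticoncentrated in the sense of \cite{KSV26}. A degenerate distribution is far from having either property. By the inequalities of H\"older and Markov,
\begin{equation}\label{eq:degenerate}
\E|u\cdot x|^p\ge\eta^{-(p-2)}\quad\text{for all }p>2,
\qquad
\pr\bigl[|u\cdot x|\le\sqrt\eta\bigr]\ge1-\sqrt\eta .
\end{equation}

An algorithm \emph{separates} two families of distributions if, given samples, it accepts each member of the first and rejects each member of the second with probability at least $2/3$. The hypotheses ETH and Gap-ETH always refer to randomized algorithms (see Section~\ref{sec:prelim}).

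\begin{theorem}[Main Theorem]\label{thm:main}
For every $\eta\in(0,1)$ there is $c>0$ such that the following hold.
\begin{enumerate}
\item Under ETH, no algorithm running in time $d^{(\log d)^c}$ separates regular from $\eta$-degenerate distributions.
\item Under Gap-ETH, for all sufficiently small $\gamma>0$, no algorithm running in time $O(d^{(1/\gamma)^c})$ separates $\gamma$-regular from $\eta$-degenerate distributions.
\end{enumerate}
Both remain true if acceptance is required only when, in addition, every one-dimensional marginal is within Kolmogorov distance $\eta$ of $\mathcal N(0,1)$.
\end{theorem}

For SoS we need no complexity assumption. The proof system cannot rule out a direction whose marginal has exactly the moments of a degenerate variable.

\begin{theorem}[Sum-of-Squares Lower Bound]\label{thm:sos}
For every even $D\ge4$ and $\eta\in(0,1/2)$ there is a $\gamma$-regular distribution $\D$ on $\R^d$, with
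\[
\gamma=\Omega\Bigl(\frac1{D\log D}\Bigr),\qquad \log d\le D^{O(\log(1/\eta))},
\]
for which the following holds. There are a degree-$D$ pseudo-expectation $\pE$ over unit vectors $u$ and a random variable $Z$ with $\E Z^2=1$ and $\E|Z|\le\eta$ such that
\[
\pE_u\,\E_{x\sim\D}[r(u\cdot x)]=\E[r(Z)]\qquad\text{for every univariate polynomial $r$ of degree at most }D .
\]
\end{theorem}

Take $r(z)=z^4$. For each fixed $D$ and infinitely many $d$, the best fourth-moment bound provable in degree $D$ is at least $(\log d)^{\Omega(1/\log D)}$, while the truth is $O(1)$. Likewise, proving any given constant bound for all regular distributions requires degree $(\log d)^{\Omega(1)}$. Next take $r$ to be an upper sandwiching polynomial for the band $[-\sqrt\eta,\sqrt\eta]$. Then degree $D$ cannot prove any bound below $1-\sqrt\eta$ on its expectation.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
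\toprule
\textbf{Assumption} & \textbf{SoS degree for an $O(1)$ fourth-moment bound} & \textbf{Reference}\\
\midrule
Poincar\'e inequality & $4$ & \cite{KSS18}\\
Subgaussian ($\gamma=1$) & $4$ & \cite{DHPT25}\\
Small $\gamma>0$ & at least $\widetilde\Omega(1/\gamma)$ & this work\\
Subexponential ($\gamma=0$) & at least $(\log d)^{\Omega(1)}$ & this work\\
\bottomrule
\end{tabular}
\caption{Certifying the fourth moments of isotropic distributions.}
\end{table}

We do not settle the case of a fixed $\gamma\in(0,1)$. A polynomial-time certificate may exist there, but its exponent must diverge as $\gamma\to0$.

\subsection{Our Techniques}

\paragraph{From Subspaces of Matrices to Distributions}
Given a subspace $\cS$ of $n\times n$ matrices, let $x$ be the projection of $gh^\top$ onto $\cS$, where $g$ is Gaussian and $h$ is uniform on the sphere of radius $\sqrt n$. Conditionally on $h$, the marginal along a unit $W\in\cS$ is Gaussian with variance $\|Wh\|^2$. If $W$ has rank one, the variance fluctuates and the marginal is far from Gaussian. If $\|W\|_{\rm op}^2\le f$ with $f$ small, the variance concentrates. It is hard to tell whether $\cS$ contains a rank-one matrix or only matrices of the second kind \cite{HM13}. This gives a gap of a fixed constant.

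\paragraph{Multiplying Gaps at Separated Scales}
To enlarge the gap we take a tensor product of $q$ subspaces, with independent vectors $h_1,\dots,h_q$ but a \emph{single} Gaussian $g$. The variances multiply. In the second case, the $j$-th factor contributes at most $\min\{1+pf_j,\ f_jn_j\}$ to the $L_p$ norm of the variance. This is about $1$ until $p=1/f_j$, grows linearly until $p=n_j$, and is constant afterwards.

Exponential tails leave room for only one linearly growing factor. We therefore make $1/f_j$ much larger than $n_1\cdots n_{j-1}$. At each $p$ only one factor is then growing, and its small slope $f_j$ pays for all the earlier factors.

\paragraph{Exponentially Small Soundness}
All $q$ subspaces must encode the same formula of size $N$, in total dimension $2^{o(N)}$. Repeating the construction of \cite{HM13} gives $\log(1/f)\approx(\log n)/\sqrt N$, which does not leave room for even two scales. We construct, for every $k$, a subspace with $\log n=O(k\log(2N/k))$ and $\log(1/f)=\Omega(k^2/N)$. This allows any constant number of scales. The subspace consists of symmetric tensors. We show that when the formula is far from satisfiable, each slot of such a tensor is $\Omega(k/N)$-far from pure, and these losses compound over $k$ slots.

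\paragraph{Comparison to \cite{BBH12}}
Barak et al.\ related separable states to the $2\to4$ norm and proved that this norm is hard to approximate within any constant under ETH. They amplify the gap by tensor powers, which do not preserve tails: a product of three independent Gaussians is already not subexponential. Their theorem therefore gives no such hardness under a promise on all moments, and \cite{DHPT25} shows that a promise of this kind can make the problem easy.

\subsection{Applications}

\paragraph{Universal Testable Learning}
Suppose that examples are recorded with Euclidean error at most $\tau$, a small constant. For each \emph{known} regular marginal, halfspaces then have a polynomial-time tester-learner (Proposition~\ref{prop:known}). Under ETH, no polynomial-time tester-learner accepts \emph{all} regular marginals, even with excess error $0.49$ and arbitrary hypotheses (Theorem~\ref{thm:robust}). For exactly recorded examples we rule out proper universal tester-learners (Theorem~\ref{thm:proper}). Improper ones are not ruled out in that model.

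\paragraph{Robust Statistics}
Efficient robust mean estimators typically certify that deleting an $\eps$ fraction of the data cannot move the mean far. The covariance certifies a shift of $O(\sqrt\eps)$. For subexponential data the true shift is $O(\eps\log(1/\eps))$, but we show that no exponent above $1/2$ can be certified in polynomial time (Corollary~\ref{cor:resilience}).

\subsection{Related Work}

\paragraph{Certificates of Concentration and Anticoncentration}
Certifiable moment bounds are the basis of the estimators in \cite{HL18,KSS18}. Certifiable anticoncentration was introduced in \cite{KKK19,RY20} and extended beyond rotation-invariant distributions in \cite{BKR24}. Hopkins and Li \cite{HL19} proved barriers to certification under the Small-Set Expansion Hypothesis, for distributions with a constant number of bounded moments. Hopkins and Tiegel \cite{HT26} give algorithms for the general $2\to q$ norm with polynomial approximation factors.

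\paragraph{Separable States and Birthday Repetition}
Encoding an assignment by many copies of a short vector goes back to \cite{ABD09}. In Lemma~\ref{lem:flat} we use the observation of Harrow and Montanaro \cite{HM13} that the symmetric projector is separable, so that swap tests can be iterated. The rate $\exp(-\Omega(k^2/N))$ is the counterpart of birthday repetition for classical games \cite{AIM14,MR17}. Harrow, Natarajan and Wu \cite{HNW19} transferred SoS lower bounds to separable states by low-degree reductions, and Section~\ref{sec:sos} uses that method.

\paragraph{Testable and Proper Learning}
The universal tester-learner of \cite{GKSV23} achieves error $O(\mathrm{opt})+\eps$ for halfspaces by certifying fourth moments under a Poincar\'e inequality. The tester-learners of \cite{GKK23,KSV26,DKM26} take a known marginal. Proper agnostic learners for Gaussian marginals appear in \cite{DKK21,TV26}.

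\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the operator and trace norms. Inner products are conjugate-linear in the first argument. Logarithms are natural.

\begin{definition}[Flat Subspace]
A subspace $\cS\subseteq\R^{n\times n}$ is \emph{$f$-flat} if $\|W\|_{\rm op}^2\le f\|W\|^2$ for all $W\in\cS$.
\end{definition}

A nonzero $f$-flat subspace has $f\ge1/n$.

\paragraph{Symmetric Tensors}
$\Sym^k(L)$ is the space of symmetric tensors in $L^{\otimes k}$, and $\Sym$ also denotes the orthogonal projection onto symmetric tensors. For $\psi\in\Sym^k(\CC^N)$, the slices $\psi(i,\cdot)$ and $\psi(i,j,\cdot)$ fix the first one or two indices. For $h\in\CC^N$ put $\psi[h]=\sum_i\bar h_i\psi(i,\cdot)$. If $\|\psi\|=1$, then $\|\psi[h]\|^2=h^*\rho_\psi h$ for a positive semidefinite matrix $\rho_\psi$ of trace one. The projector $\Pi$ onto $\Sym^2(\CC^N)$ satisfies
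\begin{equation}\label{eq:swap}
\Pi=\tbinom{N+1}{2}\,\E_h\bigl[hh^*\otimes hh^*\bigr],
\qquad
\tr\bigl(\Pi(\rho\otimes\rho')\bigr)=\tfrac12\bigl(1+\tr(\rho\rho')\bigr),
\end{equation}
where $h$ is a uniform unit vector in $\CC^N$ and $\rho,\rho'$ have trace one.

\paragraph{Complexity Assumptions}
For a 3CNF formula $\Phi$ with $m$ clauses, $\val(\Phi)$ is the largest fraction of clauses satisfied by one assignment. ETH asserts that no randomized algorithm decides satisfiability in time $2^{o(m)}$ \cite{IPZ01}. Gap-ETH \cite{Din16,MR17} asserts that for some $\zeta,\zeta'>0$, no randomized algorithm distinguishes $\val(\Phi)=1$ from $\val(\Phi)\le1-\zeta$ in time $O(2^{\zeta'm})$.

\begin{fact}[\cite{Din07}]\label{fact:pcp}
For some $\zeta>0$ there is a polynomial-time map from 3CNF formulas with $m_0$ clauses to 3CNF formulas with $m_0(\log m_0)^{O(1)}$ clauses that preserves satisfiability and sends unsatisfiable formulas to formulas of value at most $1-\zeta$.
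\end{fact}

\paragraph{Pseudo-Expectations}
A degree-$D$ pseudo-expectation over the unit sphere or the cube is a linear functional $\pE$ on polynomial functions of degree at most $D$ on that set, with $\pE[1]=1$ and $\pE[F^2]\ge0$ whenever $\deg F\le D/2$. If $F\ge0$ has a degree-$D$ SoS proof on the set, then $\pE[F]\ge0$.

\begin{fact}[\cite{Gri01,Sch08}]\label{fact:sos}
There are $\zeta,c_0\in(0,1)$ such that for all large $m$ the following exist: a 3CNF formula with $m$ clauses and value at most $1-\zeta$, and a pseudo-expectation of degree $c_0m$ over $\pm1$ assignments with $\pE[\nu_eF]=0$ for every clause $e$ and every $F$ of degree at most $c_0m-3$. Here $\nu_e$ is the indicator that $e$ is violated.
\end{fact}

\section{Main Result}

Theorem~\ref{thm:main} follows from a single reduction.

\begin{theorem}[Main Theorem, as a Reduction]\label{thm:reduction}
For every $\eta\in(0,1)$ there is $a\in(0,1)$, and for every $\zeta\in(0,1)$ there is then $\gamma_0>0$, with the following property. Let $\Phi$ have $m$ clauses, let $N=6m$, and let $1/N\le\gamma\le\gamma_0$. In time $\exp(O(\gamma^aN))$ we can either conclude that $\Phi$ is unsatisfiable, or draw a sample from a distribution $\D_\Phi$ of dimension $d\le\exp(\gamma^aN)$ such that:
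\begin{enumerate}
\item If $\Phi$ is satisfiable, $\D_\Phi$ is $\eta$-degenerate.
\item If $\val(\Phi)\le1-\zeta$, then $\D_\Phi$ is $\gamma$-regular and its one-dimensional marginals are within Kolmogorov distance $\eta$ of $\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

The sampler uses only linear algebra and Gaussian random variables. In the bit model, each sample is generated to the precision that the tester reads, with polynomial overhead.

\subsection{Flat Subspaces with Exponentially Small Soundness}

We first turn $\Phi$ into a linear subspace $L\subseteq\R^N$. Introduce real unknowns $t$, $y_v$ for each variable $v$, and $s_e,s'_e$ for each clause $e$. Let $\ell_{e1},\ell_{e2},\ell_{e3}$ be the literals of $e$, each of the form $\pm y_v$. The subspace $L$ consists of the vectors
\[
z=(t,\ell_{e1},\ell_{e2},\ell_{e3},s_e,s'_e)_{e\in[m]}
\]
that satisfy
\begin{equation}\label{eq:clause}
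\ell_{e1}+\ell_{e2}+\ell_{e3}-t-s_e-s'_e=0\qquad\text{for all }e .
\end{equation}
Let $L_\CC$ be its complex span, and put $\kappa=\zeta/6$.

\begin{lemma}\label{lem:boolean}
If $\Phi$ is satisfiable, $L$ contains a vector in $\{\pm1\}^N$. If $\val(\Phi)\le1-\zeta$, then $\sum_i|w_i^2-\lambda|\ge\kappa$ for every unit vector $w\in L_\CC$ and every $\lambda\in\CC$.
\end{lemma}

\begin{proof}
For a satisfying assignment, with true encoded as $1$, take $t=1$. The literals of each clause sum to $-1$, $1$ or $3$, so \eqref{eq:clause} can be solved with $s_e,s'_e\in\{\pm1\}$.

For the second claim let $\Delta=\sum_i|w_i^2-\lambda|$. We may assume $\Delta<1/2$, and then $N|\lambda|\ge1-\Delta>1/2$. The vector $z=w/\sqrt\lambda\in L_\CC$ has $\sum_i|z_i^2-1|\le2\Delta N$.

Round each unknown $\xi$ to the sign $\hat\xi$ of its real part. Since $|\xi+\hat\xi|\ge1$, we have $|\xi-\hat\xi|\le|\xi^2-1|$. If the assignment $(\hat t\hat y_v)_v$ violates $e$, the rounded literals of $e$ sum to $-3\hat t$. The rounded left side of \eqref{eq:clause} then has absolute value at least $2$, so the six coordinates of $e$ contribute at least $2$ to $\sum_i|z_i^2-1|$. Hence $2\zeta m\le2\Delta N$.
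\end{proof}

For $k\ge2$ define
\[
\cT_k=\bigl\{\psi\in\Sym^k(L_\CC):\ \psi(i,i,\cdot)\text{ is the same for all }i\in[N]\bigr\}.
\]
This space contains $z^{\otimes k}$ for every $z\in L\cap\{\pm1\}^N$. It is closed under contraction: contracting $j\le k-2$ slots of an element of $\cT_k$ with any tensor gives an element of $\cT_{k-j}$. The next lemma says that, without a good assignment, no slot of such a tensor is nearly pure.

\begin{lemma}\label{lem:impure}
Suppose $\val(\Phi)\le1-\zeta$ and $3\le k\le N$. Every unit $\psi\in\cT_k$ satisfies
\[
\|\rho_\psi\|_{\rm op}\le1-\frac{\kappa^2k}{14N}.
\]
\end{lemma}

\begin{proof}
Let $w$ be a unit top eigenvector of $\rho_\psi$, with eigenvalue $1-\eps$. We may assume $\eps<1/2$. The range of $\rho_\psi$ lies in $L_\CC$, so $w\in L_\CC$. Put $P=ww^*$, $Q=I-P$ and $\phi=\psi[w][w]$. Applying $Q$ to any one slot of $\psi$ gives a tensor of squared norm $\eps$. Therefore $\|\phi\|^2\ge1-2\eps$.

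Consider the symmetric matrix $M_{ij}=\langle\phi,\psi(i,j,\cdot)\rangle$. Its diagonal is constant because $\psi\in\cT_k$. Write
\[
M=PMP^\top+PMQ^\top+QM,\qquad\text{where }PMP^\top=\|\phi\|^2ww^\top .
\]
The $\ell_1$ norm of a diagonal is at most the trace norm. Also $\|PMQ^\top\|_*\le\|QM\|_*$, since $M$ is symmetric. Lemma~\ref{lem:boolean} now gives
\begin{equation}\label{eq:lower}
\kappa\|\phi\|^2\le\sum_i\bigl|\,\|\phi\|^2w_i^2-M_{ii}\bigr|\le2\|QM\|_* .
\end{equation}

Let $\psi'$ be $\psi$ with $Q$ applied to its first slot. Each slice $\psi'(i,\cdot)$ is symmetric, so
\[
(QM)_{ij}=\bigl\langle\Sym(e_j\otimes\phi),\ \psi'(i,\cdot)\bigr\rangle .
\]
This factors $QM$ as a product of two matrices. One has squared Frobenius norm $\|\psi'\|^2=\eps$. For the other, averaging over the $k-1$ positions of $e_j$ gives
\[
\sum_j\|\Sym(e_j\otimes\phi)\|^2
=\sum_j\frac{\|\phi\|^2+(k-2)\|\phi[e_j]\|^2}{k-1}
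=\frac{N+k-2}{k-1}\|\phi\|^2\le\frac{3N}{k}\|\phi\|^2 .
\]
Thus $\|QM\|_*^2\le3\eps(N/k)\|\phi\|^2$. Combining with \eqref{eq:lower} yields $\kappa^2(1-2\eps)\le12\eps N/k$, and so $\kappa^2\le14\eps N/k$.
\end{proof}

Fix an orthonormal basis of $\Sym^k(\R^N)$, whose dimension is $n=\binom{N+k-1}{k}$. Splitting the $2k$ slots into two halves identifies the real tensors in $\cT_{2k}$ isometrically with a subspace $\cS(\Phi,k)\subseteq\R^{n\times n}$. For $3\le k\le N$, it is defined by $n^{O(1)}$ explicit linear equations and can be computed in time $n^{O(1)}$. Put $b=\kappa^2/84$.

\begin{lemma}\label{lem:flat}
Let $3\le k\le N$. Then $N\le n\le(2eN/k)^k$. If $\Phi$ is satisfiable, $\cS(\Phi,k)$ contains a rank-one matrix. If $\val(\Phi)\le1-\zeta$, it is $\exp(-bk^2/N)$-flat.
\end{lemma}

\begin{proof}
The bounds on $n$ are standard. For $z\in L\cap\{\pm1\}^N$, the tensor $z^{\otimes k}\otimes z^{\otimes k}$ is a rank-one element.

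Suppose $\val(\Phi)\le1-\zeta$. For $\phi,\phi'\in\cT_j$, let $\Pi^{\otimes j}$ act on $\phi\otimes\phi'$ by pairing corresponding slots. Let $A_j\le1$ be the least nonnegative constant such that
\[
\|\Pi^{\otimes j}(\phi\otimes\phi')\|^2\le A_j\|\phi\|^2\|\phi'\|^2\qquad\text{for all }\phi,\phi'\in\cT_j .
\]
Take $3\le j\le k$ and unit $\phi,\phi'\in\cT_j$. Apply \eqref{eq:swap} to the first pair of slots. Since $\phi[h],\phi'[h]\in\cT_{j-1}$,
\begin{align*}
\|\Pi^{\otimes j}(\phi\otimes\phi')\|^2
&=\tbinom{N+1}{2}\,\E_h\bigl\|\Pi^{\otimes(j-1)}(\phi[h]\otimes\phi'[h])\bigr\|^2\\
&\le A_{j-1}\tbinom{N+1}{2}\,\E_h\bigl[\|\phi[h]\|^2\|\phi'[h]\|^2\bigr]
=A_{j-1}\,\frac{1+\tr(\rho_\phi\rho_{\phi'})}{2}.
\end{align*}
By Lemma~\ref{lem:impure}, $A_j\le A_{j-1}(1-\kappa^2j/(28N))$. As $\sum_{j=3}^kj\ge k^2/3$, we get $A_k\le\exp(-bk^2/N)$.

Now let $W\in\cS(\Phi,k)$ have unit norm, with top singular vectors $\phi,\phi'$. These are multiples of contractions of $W$, so they lie in $\cT_k$. The tensor $W$ is fully symmetric and is therefore fixed by $\Pi^{\otimes k}$. Hence
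\[
\|W\|_{\rm op}^2=\bigl|\langle W,\Pi^{\otimes k}(\phi\otimes\phi')\rangle\bigr|^2\le A_k .\qedhere
\]
\end{proof}

\subsection{Combining Subspaces at Separated Scales}

Let $\cS_j\subseteq\R^{n_j\times n_j}$, $j\in[q]$, be nonzero subspaces with $n_j\ge8$. Put $n=n_1\cdots n_q$ and $\cV=\cS_1\otimes\cdots\otimes\cS_q\subseteq\R^{n\times n}$. Draw independently $g\sim\mathcal N(0,I_n)$ and vectors $h_j$ uniform on the sphere of radius $\sqrt{n_j}$ in $\R^{n_j}$. Define $\D(\cS_1,\dots,\cS_q)$ to be the law of
\[
x=\Proj_\cV(gh^\top),\qquad h=h_1\otimes\cdots\otimes h_q,
\]
in an orthonormal basis of $\cV$. Its dimension is at most $n^2$. For $V\in\cV$ we have $V\cdot x=g^\top Vh$. Since $\E[hh^\top]=I$, the distribution is symmetric with identity covariance.

\begin{lemma}\label{lem:yes}
Let $U$ be a tensor product of rank-one matrices of unit norm in $\R^{n_j\times n_j}$. Then $g^\top Uh$ has the law of $Z=g_1\prod_j(h_j)_1$, and $\E Z^2=1$, $\E|Z|\le0.9^q$. In particular, if each $\cS_j$ contains a rank-one matrix, $\D(\cS_1,\dots,\cS_q)$ is $0.9^q$-degenerate.
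\end{lemma}

\begin{proof}
The law follows from rotation invariance. Write a standard Gaussian in $\R^{n_j}$ as $Rh_j$, with $R\ge0$ independent of $h_j$. Then $\E R^2=1$ and $\E R^4=1+2/n_j\le5/4$, so $\E R\ge\sqrt{4/5}$ by H\"older's inequality. Thus $\E|(h_j)_1|=\sqrt{2/\pi}/\E R<0.9$.
\end{proof}

For flat subspaces we need estimates for one factor.

\begin{lemma}\label{lem:quadratic}
Let $h$ be uniform on the sphere of radius $\sqrt n$ in $\R^n$. Let $0\preceq\rho\preceq fI$ with $\tr\rho=1$ and $f<1/2$, and put $Y=h^\top\rho h$. For every integer $p\ge1$,
\[
(\E Y^p)^{1/p}\le\min\{1+pf,\ fn\},\qquad \E Y^2\le1+2f,\qquad \E Y^{-1}\le\frac1{1-2f}.
\]
\end{lemma}

\begin{proof}
The bound $Y\le fn$ holds pointwise. Write a standard Gaussian as $\xi=Rh$ and let $X=\xi^\top\rho\xi=R^2Y$. By Jensen's inequality $\E R^{2p}\ge1$ for $p\ge1$ and for $p=-1$, so it suffices to prove the other bounds for $X$.

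Gaussian integration by parts and $\|\rho\xi\|^2\le fX$ give
\[
\E X^p=\E X^{p-1}+2(p-1)\E\bigl[\|\rho\xi\|^2X^{p-2}\bigr]\le\bigl(1+2(p-1)f\bigr)\E X^{p-1}.
\]
Hence $\E X^p\le\prod_{i=0}^{p-1}(1+2if)$, which is at most $(1+pf)^p$ by the AM--GM inequality. Finally, each eigenvalue $\rho_i$ satisfies $1+2t\rho_i\ge(1+2tf)^{\rho_i/f}$ for $t\ge0$. Therefore
\[
\E X^{-1}=\int_0^\infty\prod_i(1+2t\rho_i)^{-1/2}\,dt\le\int_0^\infty(1+2tf)^{-1/(2f)}\,dt=\frac1{1-2f}.\qedhere
\]
\end{proof}

\begin{proposition}[Separated Scales]\label{prop:scales}
Let $\theta\in(0,1]$. Suppose each $\cS_j$ is $f_j$-flat, where
\begin{equation}\label{eq:separation}
f_1\le\tfrac1{16},\qquad f_j\le n_j^{-\theta},\qquad f_j\le(n_1\cdots n_{j-1})^{-2}\qquad\text{for all }j .
\end{equation}
Then $\D(\cS_1,\dots,\cS_q)$ is $(\theta/4)$-regular. Its one-dimensional marginals are within Kolmogorov distance $3\sqrt{f_1}$ of $\mathcal N(0,1)$.
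\end{proposition}

\begin{proof}
Since $f_j\ge1/n_j$, the hypotheses give $f_{j+1}\le f_j^2\le f_j/16$. Fix a unit $V\in\cV$, not necessarily a product. Given $h$, the variable $V\cdot x$ is centered Gaussian with variance $\sigma^2=\|Vh\|^2$.

\emph{The moment bounds multiply.}
Let $\sigma_j^2=\E[\sigma^2\mid h_1,\dots,h_j]$, so that $\sigma_0=1$ and $\sigma_q=\sigma$. Regard $V$ as a tensor with one row index and one column index for each factor. Then $\sigma_j$ is its norm after the first $j$ column indices have been contracted with $h_1,\dots,h_j$.

Perform the first $j-1$ contractions, and fix all remaining indices except the $j$-th row and column. This gives a family of matrices $W_\iota\in\cS_j$, indexed by the fixed values $\iota$, with
\[
\sigma_{j-1}^2=\sum_\iota\|W_\iota\|^2,\qquad \sigma_j^2=\sum_\iota\|W_\iota h_j\|^2 .
\]
Thus $\sigma_j^2=\sigma_{j-1}^2\,h_j^\top\rho h_j$, where $\rho=\sum_\iota W_\iota^\top W_\iota/\sigma_{j-1}^2$ depends only on $h_1,\dots,h_{j-1}$. (By induction $\sigma_{j-1}>0$ almost surely.) The matrix $\rho$ has trace one, and $\rho\preceq f_jI$ by flatness. Applying Lemma~\ref{lem:quadratic} conditionally for $j=q,\dots,1$ gives
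\begin{gather}
(\E\sigma^{2p})^{1/p}\le\prod_{i=1}^q\min\{1+pf_i,\ f_in_i\},\label{eq:product}\\
\E\sigma^4\le e^{4f_1}\le1+9f_1,\qquad \E\sigma^{-2}\le\frac1{1-4f_1}\le\frac43 .\label{eq:bulk}
\end{gather}

\emph{Tails.}
Fix an integer $p\ge1$. Let $j$ be the last index with $pf_j>1$, or $0$ if there is none. The factors of \eqref{eq:product} with $i>j$ multiply to at most $e^{16/15}<3$. If $j\ge1$, the $j$-th factor is at most $2f_j\min\{p,n_j\}$, and the earlier factors multiply to at most $n_1\cdots n_{j-1}\le f_j^{-1/2}$. In that case
\[
(\E\sigma^{2p})^{1/p}\le6\sqrt{f_j}\,\min\{p,n_j\}\le6\,n_j^{-\theta/2}\min\{p,n_j\}\le6p^{1-\theta/2}.
\]
The final bound also holds when $j=0$.

Put $\gamma=\theta/4$. A standard Gaussian has $2p$-th moment at most $p^p$, so
\[
\bigl(\E|V\cdot x|^{2p}\bigr)^{1/(2p)}\le\sqrt6\,p^{1-\gamma}\le\sqrt6\,p^{1/(1+\gamma)} .
\]
For $r\ge7$ take $p=\lfloor(r/7)^{1+\gamma}\rfloor$. Since $e\sqrt6<7$, Markov's inequality gives
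\[
\pr[|V\cdot x|\ge r]\le e^{-2p}\le\exp\bigl(-(r/7)^{1+\gamma}\bigr).
\]
For $r<7$ the bound in Definition~\ref{def:regular} exceeds $1$.

\emph{Anticoncentration and distance to the Gaussian.}
By \eqref{eq:bulk}, the density of $V\cdot x$ is at most $\E[\sigma^{-1}]/\sqrt{2\pi}<1/2$. The Kolmogorov distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,1)$ is at most $\min\{1/2,|\log\sigma|/4\}\le|\sigma^2-1|$. Its expectation is at most $3\sqrt{f_1}$, by \eqref{eq:bulk} and $\E\sigma^2=1$.
\end{proof}

\subsection{Choosing the Scales}

If $3/N\le\delta\le1/2$ and $k=\lceil\delta N\rceil$, Lemma~\ref{lem:flat} applies with size and flatness parameters
\begin{equation}\label{eq:parameters}
\log n\le2\delta N\log(2e/\delta),\qquad \log(1/f)=b\delta^2N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Choose $q\ge1$ with $0.9^q\le\eta$, and put
\[
a=3^{-q}/2,\qquad \delta_j=\gamma^{3^{-j}},\qquad \cS_j=\cS(\Phi,\lceil\delta_jN\rceil)\quad\text{for }j\in[q].
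\]
Thus $\delta_1^3=\gamma$ and $\delta_{j-1}=\delta_j^3$. By decreasing $\gamma_0$ we can make all the $\delta_j$ as small as we wish, and make $\delta_1N\ge\gamma^{-2/3}$ at least $8$. If some $\cS_j$ is zero, $\Phi$ is unsatisfiable. Otherwise let $\D_\Phi=\D(\cS_1,\dots,\cS_q)$.

By \eqref{eq:parameters}, $\sum_{i\le j}\log n_i\le4\delta_jN\log(2e/\delta_j)$. For $j=q$ this gives
\[
\log(n^2)\le8\delta_qN\log(2e/\delta_q)\le\sqrt{\delta_q}\,N=\gamma^aN,
\]
which bounds both the dimension and the running time $n^{O(1)}$. If $\Phi$ is satisfiable, Lemmas~\ref{lem:flat} and~\ref{lem:yes} show that $\D_\Phi$ is $\eta$-degenerate.

Suppose $\val(\Phi)\le1-\zeta$. For small $\gamma_0$, the conditions \eqref{eq:separation} hold with $\theta=4\gamma$, because
\begin{align*}
\log(1/f_1)&\ge b\gamma^{-1/3},\\
4\gamma\log n_j&\le8\delta_j^4N\log(2e/\delta_j)\le b\delta_j^2N,\\
2\sum_{i<j}\log n_i&\le8\delta_j^3N\log(2e/\delta_j^3)\le b\delta_j^2N .
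\end{align*}
The first line also makes $3\sqrt{f_1}\le\eta$. Proposition~\ref{prop:scales} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=a/2$ and run the supposed algorithm on $\D_\Phi$. This distinguishes $\val(\Phi)=1$ from $\val(\Phi)\le1-\zeta$.

For the first claim, obtain $\Phi$ from a formula with $m_0$ clauses by Fact~\ref{fact:pcp}, and choose $\gamma=1/N$. Then $\log d\le N^{1-a}$. The total time is $\exp(O(N^{1-a^2}))=2^{o(m_0)}$, contradicting ETH.

For the second claim keep $\gamma$ constant. The total time is $\exp(O(\gamma^{a/2}m))$, with an absolute implied constant. This contradicts Gap-ETH once $\gamma$ is small enough.
\end{proof}

\section{Unconditional Sum-of-Squares Lower Bounds}\label{sec:sos}

Here the subspaces need not come from one formula. We keep $k/N$ fixed and let the formulas grow geometrically, which gives better parameters.

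\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Let $\zeta,c_0$ be as in Fact~\ref{fact:sos}, and let $q$ be the least integer with $0.9^q\le\eta$. For a large absolute constant $C$, set
\[
\delta=\frac{c_0}{100D},\qquad
\theta=\frac{b\delta}{2\log(2e/\delta)},\qquad
B=\Bigl\lceil1+\frac2\theta\Bigr\rceil,\qquad
m_j=\Bigl\lceil\frac C{\delta^2}\Bigr\rceil B^{j-1}.
\]
Let $\Phi_j$ be the formula of Fact~\ref{fact:sos} with $m_j$ clauses, and $\pE_j$ its pseudo-expectation. Put $N_j=6m_j$, $k_j=\lceil\delta N_j\rceil$ and $\cS_j=\cS(\Phi_j,k_j)$. These choices ensure
\begin{equation}\label{eq:degree}
6k_jD+3\le c_0m_j .
\end{equation}

\emph{The pseudo-expectation.}
For any assignment $y$ to $\Phi_j$, form $z(y)\in\{\pm1\}^{N_j}$ as in the first part of Lemma~\ref{lem:boolean}, with $s_e=s'_e=-1$ on violated clauses. Each coordinate has degree at most $3$ in $y$. The left side of \eqref{eq:clause} equals $-2\nu_e(y)$. Let
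\[
W_j(y)=\bigl(z(y)/\sqrt{N_j}\bigr)^{\otimes2k_j}.
\]
For every $y$ this is a rank-one matrix of unit norm, and its entries have degree at most $6k_j$.

Consider the linear equations defining $\cS_j$. Those expressing symmetry, equality of the diagonal slices, and consistency of repeated unknowns hold identically on $W_j(y)$. Each remaining equation applies \eqref{eq:clause} to one slot, and evaluates to $\nu_e$ times a polynomial of degree at most $6k_j$. These equations span $\cS_j^\perp$. Hence each entry of $W_j-\Proj_{\cS_j}W_j$ is a sum of such terms.

Use a separate block of variables for each $j$, and let $\pE=\pE_1\otimes\cdots\otimes\pE_q$. Its moment matrix is a tensor product of positive semidefinite matrices. So $\pE[F^2]\ge0$ whenever $F$ has degree at most $c_0m_j/2$ in block $j$ for all $j$. Define
\[
U=W_1\otimes\cdots\otimes W_q,\qquad u=\Proj_\cV U .
\]
Let $F$ be a polynomial of degree at most $D$ in the matrix entries. By telescoping, $F(u)-F(U)$ is a sum of violation indicators times polynomials of degree at most $6k_jD$ in each block $j$. Fact~\ref{fact:sos} and \eqref{eq:degree} give
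\begin{equation}\label{eq:replace}
\pE[F(u)]=\pE[F(U)] .
\end{equation}

Since $\|U\|=1$ identically, \eqref{eq:degree} and \eqref{eq:replace} show that $F\mapsto\pE[F(u)]$ is a degree-$D$ pseudo-expectation over the unit sphere of $\cV$. In particular every $\cS_j$ is nonzero. Let $\D=\D(\cS_1,\dots,\cS_q)$, and apply \eqref{eq:replace} to $F(V)=\E[r(g^\top Vh)]$. By Lemma~\ref{lem:yes}, $F(U)=\E[r(Z)]$ for every assignment. This is the required identity.

\emph{Regularity and dimension.}
By \eqref{eq:parameters} and the choice of $\theta$, we have $\theta\log n_j\le\log(1/f_j)$. The numbers $\log(1/f_j)$ grow by a factor $B$ at each step, so
\[
2\sum_{i<j}\log n_i\le\frac{2\log(1/f_j)}{\theta(B-1)}\le\log(1/f_j).
\]
Also $f_1\le1/16$ when $C$ is large. By Proposition~\ref{prop:scales}, $\D$ is $\gamma$-regular with $\gamma=\theta/4=\Omega(1/(D\log D))$. Finally $\log d=O(m_q)=D^{O(q)}$.
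\end{proof}

\section{Applications}

\subsection{Learning Theory}

The following definition is that of \cite{RV23,GKSV23} when $\tau=0$. Positive $\tau$ allows for error in recording the examples.

\begin{definition}[Tester-Learner for a Family]
The algorithm receives i.i.d.\ examples $(x,y)\in\R^d\times\{\pm1\}$. It either rejects, or accepts and returns a hypothesis $H$. It is a \emph{$\tau$-robust tester-learner} for halfspaces, with excess error $\eps$ and with respect to a family $\mathbb D$, if each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item (Completeness) If the law of $x$ belongs to $\mathbb D$, it accepts.
\item (Soundness) For any joint law of $(x,x^\circ,y)$ with $\|x-x^\circ\|\le\tau$, it either rejects or returns $H$ with $\pr[H(x)\ne y]\le\inf_F\pr[F(x^\circ)\ne y]+\eps$, where $F$ ranges over halfspaces.
\end{enumerate}
It is \emph{proper} if $H$ is always a halfspace.
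\end{definition}

For a known marginal, the usual sandwiching argument \cite{GKK23} tolerates both measurement error and exponential tails. We include it for comparison.

\begin{proposition}[Known Marginal]\label{prop:known}
For every $\eps\in(0,1)$ there is $\ell$ such that, given the moments up to degree $\ell$ of any regular $\D^*$, halfspaces have an $(\eps/20)$-robust tester-learner with respect to $\{\D^*\}$ with excess error $\eps$ and running time $O_\eps(d^{O(\ell)})$.
\end{proposition}

\begin{proof}
Put $\tau=\eps/20$ and use labels in $\{0,1\}$. The laws $\mu$ on $\R$ satisfying the two bounds of Definition~\ref{def:regular} with $\gamma=0$ form a weakly compact set, on which all moments are continuous. Each is atomless and determined by its moments. By the Chebyshev--Markov--Stieltjes construction \cite{Akh65}, threshold functions have polynomial sandwiches with arbitrarily small $L_1(\mu)$ gap.

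For $t\in\tau\mathbb Z$, choose $p_{\rm down}\le\mathbf 1_{(t+2\tau,\infty)}$ and $p_{\rm up}\ge\mathbf 1_{[t-2\tau,\infty)}$ with expected gap below $3\tau$. Two more pairs, each with one constant member, cover all thresholds of large absolute value. The gap condition is open in $\mu$, so finitely many pairs serve all $\mu$ and all thresholds. Let $\ell$ be their largest degree. Every halfspace $F$ then has polynomials of degree $\ell$, with coefficient sum $O_\eps(d^{\ell/2})$ and expected gap below $3\tau$ under $\D^*$, such that
\[
p_{\rm down}(x)\le F(x^\circ)\le p_{\rm up}(x)\qquad\text{whenever }\|x-x^\circ\|\le\tau .
\]

Accept if the empirical moments are close enough to those of $\D^*$ to force every empirical gap below $4\tau$. Completeness follows from Chebyshev's inequality. Upon acceptance, the empirical $L_1$ loss of $p_{\rm up}$ exceeds the empirical error of $F(x^\circ)$ by at most $4\tau$. Polynomial regression and thresholding \cite{KKMS08} return a hypothesis whose empirical error is no larger than that loss. The VC bound for degree-$\ell$ threshold functions and Hoeffding's inequality give soundness.
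\end{proof}

\begin{theorem}[Unknown Marginal]\label{thm:robust}
Assume ETH. For every $\tau>0$ and $\eps<1/2$ there is $c>0$ such that no $\tau$-robust tester-learner for halfspaces, with excess error $\eps$ and with respect to all regular distributions, runs in time $d^{(\log d)^c}$.
\end{theorem}

\begin{proof}
Choose $0<\eta<\min\{1,\tau(1/2-\eps)\}$. Attach independent uniform labels to the samples and run the tester-learner. It accepts regular distributions by completeness.

Suppose the distribution is $\eta$-degenerate along $u$, and put $x^\circ=x+\tau yu$. Then $\sign(u\cdot x^\circ)=y$ unless $|u\cdot x|\ge\tau$, an event of probability at most $\eta/\tau$. Every hypothesis $H(x)$ has error exactly $1/2>\eta/\tau+\eps$, so soundness forces rejection. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}[Proper Learning]\label{thm:proper}
Assume ETH. For every $\eps<1/4$ there is $c>0$ such that no proper tester-learner for halfspaces, with $\tau=0$, excess error $\eps$ and with respect to all regular distributions, runs in time $d^{(\log d)^c}$.
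\end{theorem}

\begin{proof}
Choose $\eta>0$ with $1/4+\sqrt\eta+\eps<1/2-2\eta$. Given $\D$, draw a uniform label $y$. Draw $x\sim\D$ if $y=-1$ and $x\sim\mathcal N(0,I)$ if $y=1$.

Suppose $\D$ is regular and its one-dimensional marginals are $\eta$-close to Gaussian. Then the mixture is regular, so the tester-learner accepts, and every halfspace has error at least $1/2-\eta/2$. Suppose instead that $\D$ is $\eta$-degenerate along $u$. By \eqref{eq:degenerate}, the halfspace $\sign(u\cdot x-\sqrt\eta)$ has error at most $1/4+\sqrt\eta$. The tester-learner must then reject or return a halfspace with error below $1/2-2\eta$. Estimating the error on fresh samples separates the two cases, contradicting Theorem~\ref{thm:main}.
\end{proof}

Under Gap-ETH, the same two reductions give lower bounds $d^{(1/\gamma)^c}$ for the $\gamma$-regular family when $\gamma$ is small. The exponent in Proposition~\ref{prop:known} does not depend on $\gamma$.

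\subsection{Robust Statistics}

For $K\ge1$ and $\delta\in(0,1/2)$, call a centered distribution \emph{$(K,\delta)$-resilient} if
\[
\E\bigl[|v\cdot x|\,\mathbf 1_A\bigr]\le K\,\pr[A]^{1/2+\delta}
\]
for all unit $v$ and all events $A$. This form of resilience \cite{SCV18} ensures that deleting an $\eps$ fraction moves the mean by $O(K\eps^{1/2+\delta})$. Regular distributions satisfy it with $K$ depending only on $\delta$.

\begin{corollary}\label{cor:resilience}
Assume ETH. For all $K$ and $\delta$, no polynomial-time algorithm accepts every regular distribution and rejects every isotropic distribution that is not $(K,\delta)$-resilient.
\end{corollary}

\begin{proof}
Taking $A=\{|v\cdot x|\ge r\}$ in the definition gives $\pr[A]\le(K/r)^{2/(1-2\delta)}$. So resilience bounds $\E|v\cdot x|^{2+\delta}$ in terms of $K$ and $\delta$. By \eqref{eq:degenerate}, no $\eta$-degenerate distribution is resilient when $\eta$ is small enough. Theorem~\ref{thm:main} applies.
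\end{proof}

This is a lower bound for certification. It leaves open whether an efficient estimator can improve on $\sqrt\eps$ for all subexponential distributions without certifying resilience.

\end{document}
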